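\documentclass[12pt]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Polygonality of optimal $L^p$-approximations]{A direct proof of the polygonality of optimal $L^p$-approximations of convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Among the convex subsets of prescribed area of a planar convex body $\Om$, consider one whose support function is closest in $L^p$ to that of $\Om$, where $1\le p<\infty$. Fattah, Ftouhi and Zuazua showed that its free boundary consists of polygonal lines, and that it is a polygon whenever $\Om$ is. We prove this by exhibiting one competitor that has both a smaller area and a smaller distance to $\Om$. The proof uses only textbook properties of support functions.

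Each free arc has finitely many sides if $p=1$ or $p\ge2$. A separate example shows that, for every $1<p<2$, sides can accumulate at the ends of a free arc.
\end{abstract}

\maketitle

\section{Introduction and main results}

A geometric approach to sensor design asks for a subset of prescribed size that is as close as possible to the region to be observed. For convex sets and the Hausdorff distance, this question was studied by Ftouhi and Zuazua \cite{FZ}. It belongs to a family of problems in which a convexity constraint produces polygons. The works closest to ours are the following.

\begin{itemize}
\item Lachand-Robert and Peletier \cite{LRP}, working on Newton's problem, introduced localized perturbations that preserve convexity in both directions.
\item Lamboley and Novruzi \cite{LN}, and then Lamboley, Novruzi and Pierre \cite{LNP}, combined these perturbations with Lagrange multipliers and second order optimality conditions in Banach spaces. They obtained general criteria for polygonality.
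\item Harrell, Henrot and Lamboley \cite[Section 3.3]{HHL} applied the same perturbations directly to support functions in the planar Mahler problem, which has no container and no area constraint.
\end{itemize}

Let $\Om\subset\R^n$ be a convex body and let $c\in[0,|\Om|]$. Denote by $h_\om$ the support function of $\om$, and set $\J_p(\om):=\|h_\Om-h_\om\|_{L^p(\mathbb S^{n-1})}$. Fattah, Ftouhi and Zuazua \cite{FFZ} introduced the problems
$$(\p_p):\qquad \sigma_p:=\inf\{\J_p(\om)\ |\ \om\subset\Om\text{ is compact, convex and }|\om|=c\}.$$
The functional $\J_\infty$ is the Hausdorff distance to $\Om$. In the plane, $(\p_1)$ is a reverse isoperimetric problem; see \cite{AFF} for recent work on triangular containers.

The first result of \cite{FFZ} holds in every dimension. We include a short proof for completeness.

\begin{theorem}\label{th:gamma}
Problem $(\p_p)$ has a solution for each $p\in[1,+\infty]$. As $p\to+\infty$, the functionals $\J_p$ $\Gamma$-converge to $\J_\infty$ for the Hausdorff distance, $\sigma_p\to\sigma_\infty$, and all accumulation points of solutions of $(\p_p)$ solve $(\p_\infty)$.
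\end{theorem}

Our main subject is the structure theorem \cite[Theorem 2]{FFZ}, which we prove in the following precise form. A polygonal line has finitely many sides, and points and segments count as polygons.

\begin{theorem}\label{th:main}
Let $\Om\subset\R^2$ be a convex body, $p\in[1,+\infty)$ and $c\in[0,|\Om|]$. For any solution $\om$ of $(\p_p)$, the free boundary $\partial\om\setminus\partial\Om$ is a union of polygonal lines. More precisely:
\begin{enumerate}[label=(\roman*)]
\item every compact arc of the free boundary is a polygonal line;
\item if $p=1$ or $p\ge2$, so is every connected component of the free boundary;
\item for every $p$, if $\Om$ is a polygon, then $\om$ is a polygon.
\end{enumerate}
\end{theorem}

The proof in \cite{FFZ} exchanges the cost and the constraint by means of an abstract equivalence theorem, and then invokes the theory of \cite{LNP}. We replace both steps by a comparison of $\om$ with the set whose support function is
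\begin{equation}\label{eq:competitor}
(1-kt^2)(h_\om+tv)+kt^2h_\Om .
\end{equation}
If $v$ has a short support, the term $tv$ saves area at order $t^2$ and costs very little in $\J_p$. Part of that area is spent on moving towards $\Om$, which more than repays the cost.

The restriction on $p$ in (ii) cannot be removed.

\begin{proposition}\label{prop:example}
For every $p\in(1,2)$, there are a planar convex body $\Om$ and $c\in(0,|\Om|)$ such that $(\p_p)$ has a solution whose free boundary consists of two arcs, each with infinitely many sides.
\end{proposition}

Some comments are in order.
\begin{itemize}
\item The construction of $v$ is the one of \cite{LRP,LN,LNP}, and we estimate $v$ as in \cite{HHL}. The effect on $\J_p$ of interpolating with $\Om$ was observed in \cite{FFZ}. Our contribution is to perform the two moves together, at the scales $t$ and $t^2$. No equivalence theorem, Lagrange multiplier or abstract optimality condition is then needed.
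\item The second derivative of $\J_p^p$ involves the weight $(h_\Om-h_\om)^{p-2}$, which is unbounded near contact directions when $1<p<2$. In that range, the bound on this derivative used in \cite{FFZ} holds only away from those directions. Proposition \ref{prop:example} shows that the theorem must then be read as in (i). Our comparison only needs the weight to be integrable, and this gives (iii) for all $p$.
\end{itemize}

\textbf{Outline of the paper:} Section \ref{s:notations} collects the classical facts that we use. Section \ref{s:proofs} contains the complete proofs of Theorems \ref{th:gamma} and \ref{th:main}. Section \ref{s:remarks}, on which these proofs do not depend, establishes Proposition \ref{prop:example}. Section \ref{s:conclusion} lists two questions.

\section{Notations and useful results}\label{s:notations}

The facts in this section are standard; see \cite{S}.

\subsection{Notations}
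\begin{itemize}
\item Convex sets are non-empty and compact. A convex body also has non-empty interior.
\item The support function $h_K(\xi):=\max_{x\in K}\langle x,\xi\rangle$ is sublinear. The inclusion $K\subset L$ is equivalent to $h_K\le h_L$, and the Hausdorff distance is $d^H(K,L)=\max_{\mathbb S^{n-1}}|h_K-h_L|$.
\item Support functions are linear under Minkowski combinations. In particular, for $K\subset\Om$ and $s\in[0,1]$,
\begin{equation}\label{eq:interpolation}
\J_p\big((1-s)K+s\Om\big)=(1-s)\J_p(K).
\end{equation}
\item $\K_c$ is the class of convex subsets of $\Om$ of measure $c$. It is non-empty. It is compact for $d^H$, by Blaschke's selection theorem and the continuity of the volume.
\end{itemize}

\subsection{Properties of support functions in the planar case}
We write $e_\theta:=(\cos\theta,\sin\theta)$ and $h_K(\theta):=h_K(e_\theta)$. Integrals with no specified domain are taken over one period. For $2\pi$-periodic Lipschitz functions, set
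$$Q(f,g):=\int(fg-f'g')\,d\theta .$$
If the distribution $g''+g$ is a measure, then $Q(f,g)=\int f\,d(g''+g)$.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} The support functions of planar convex sets are exactly the $2\pi$-periodic Lipschitz functions $g$ such that $g''+g$ is a non-negative measure. We write $\mu_K:=h_K''+h_K$.
\item\label{S2} The area is given by $2|K|=Q(h_K,h_K)$.
\item\label{S3} The boundary of $K$ is the union of the faces $\{x\in K\ |\ \langle x,e_\theta\rangle=h_K(\theta)\}$. The face of angle $\theta$ is a segment of length $\mu_K(\{\theta\})$. On an open interval where $\mu_K$ vanishes, all the faces are one and the same point. Hence an open interval that meets $\supp\mu_K$ in a finite set gives only finitely many faces.
\end{enumerate}

\section{Proofs of Theorems \ref{th:gamma} and \ref{th:main}}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:gamma}}
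Let $A$ be the measure of $\mathbb S^{n-1}$. The functions $A^{-1/p}\J_p$ are $1$-Lipschitz on the compact space $\K_c$, so they attain their minima. As $p\to+\infty$, they increase pointwise to the continuous function $\J_\infty$. By Dini's theorem the convergence is uniform, and hence $\J_p\to\J_\infty$ uniformly on $\K_c$. Therefore $\sigma_p\to\sigma_\infty$, and $\J_p(\om_p)\to\J_\infty(\om)$ whenever $\om_p\to\om$. The latter property gives the $\Gamma$-convergence. Applied to a convergent sequence of solutions, it gives $\J_\infty(\om)=\sigma_\infty$. \qed

\subsection{Proof of Theorem \ref{th:main}}
Let $\om$ solve $(\p_p)$, and set
$$h:=h_\om,\qquad \mu:=h''+h,\qquad u:=h_\Om-h\ge0 .$$
All three assertions follow from one statement.

\begin{proposition}\label{prop:key}
Let $I$ be a non-empty bounded open interval on which $u>0$. If $M:=\int_I(p-1)u^{p-2}\,d\theta$ is finite, then $I\cap\supp\mu$ is finite.
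\end{proposition}

\begin{proof}
Let $E:=\J_p(\om)^p>0$, and fix $k\in(0,1)$ so small that
\begin{equation}\label{eq:k}
k^4+2kQ(h,u)<1\qquad\text{and}\qquad kM<2E .
\end{equation}
Suppose that $I\cap\supp\mu$ is infinite. Then some compact interval $T\subset I$ of length at most $k^2$ contains four disjoint intervals $T_1,\dots,T_4$ of positive $\mu$-measure.

\medskip
\textbf{\textit{The perturbation.}} Three homogeneous linear equations in four unknowns have a non-zero solution. So there is a signed measure $\nu=\sum_{j=1}^4a_j\,\mu|_{T_j}\ne0$ with
$$\int_T\cos\theta\,d\nu=\int_T\sin\theta\,d\nu=\int_Th\,d\nu=0 .$$
The Lipschitz function $v(\theta):=\int_{-\infty}^\theta\sin(\theta-s)\,d\nu(s)$ solves $v''+v=\nu$, so it is not zero. By the first two equations it vanishes outside $T$, and we extend it periodically. The third equation says that $Q(h,v)=0$. After multiplying $\nu$ by a non-zero constant, we may assume that
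$$\int v'^2\,d\theta=1\qquad\text{and}\qquad\int_Tu^{p-1}v\,d\theta\ge0 .$$
The Cauchy--Schwarz inequality gives $v^2\le|T|\le k^2$, and so $Q(v,v)\le k^4-1$.

\medskip
\textbf{\textit{The comparison.}} For small $t>0$ we have $1+ta_j\ge0$ for all $j$, and $tv\le u$ because $\min_Tu>0$. By \ref{S1}, $h+tv$ is the support function of a convex set $K_t\subset\Om$. Let
$$\om_t:=(1-kt^2)K_t+kt^2\Om\subset\Om .$$
Its support function \eqref{eq:competitor} equals $h+tv+kt^2u-kt^3v$. By \ref{S2},
\begin{align*}
2|\om_t|&=2c+t^2\big(Q(v,v)+2kQ(h,u)\big)+O(t^3)\\
&\le2c-t^2\big(1-k^4-2kQ(h,u)\big)+O(t^3).
\end{align*}
By \eqref{eq:interpolation} and Taylor's formula on $T$,
\begin{align*}
\J_p(\om_t)^p&=(1-kt^2)^p\int(u-tv)^p\,d\theta\\
&=E-pt\int_Tu^{p-1}v\,d\theta+\frac{pt^2}{2}\Big(\int_T(p-1)u^{p-2}v^2\,d\theta-2kE\Big)+O(t^3)\\
&\le E-\frac{pkt^2}{2}\,(2E-kM)+O(t^3).
\end{align*}
In view of \eqref{eq:k}, we have $|\om_t|<c$ and $\J_p(\om_t)<\J_p(\om)$ for small $t>0$. By continuity, one of the sets $(1-s)\om_t+s\Om$, $s\in[0,1]$, has area $c$. By \eqref{eq:interpolation}, this set contradicts the optimality of $\om$.
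\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $c=0$, then $\om$ is a point or a segment. Assume that $c>0$.

\medskip
(i) and (ii). Let $\Gamma$ be a connected subset of the free boundary. The outer normals of $\om$ at the points of $\Gamma$ form an arc of the unit circle, which is closed if $\Gamma$ is compact. If $e_\theta$ is a normal at $x\in\Gamma$, then $h(\theta)=\langle x,e_\theta\rangle<h_\Om(\theta)$, since $x$ is interior to $\Om$. The angles of these normals thus lie, modulo $2\pi$, in a bounded open interval $I$ on which $u>0$. If $\Gamma$ is compact, we can choose $I$ with $\inf_Iu>0$.

The function $(p-1)u^{p-2}$ is therefore bounded on $I$ if $\Gamma$ is compact, if $p=1$, or if $p\ge2$. In each case, Proposition \ref{prop:key} and \ref{S3} show that $\Gamma$ lies in finitely many faces of $\om$.

\medskip
(iii). Let $\alpha<\beta<\alpha+\pi$ be the normal angles of two consecutive sides of $\Om$. By \ref{S3}, it suffices to show that $(\alpha,\beta)\cap\supp\mu$ is finite. If $u=0$ on $(\alpha,\beta)$, then $\mu=\mu_\Om=0$ there. Otherwise, pick $\eta\in(\alpha,\beta)$ with $u(\eta)>0$. On the cone spanned by $e_\alpha$ and $e_\beta$, the function $h_\Om$ is linear, so $h_\Om-h_\om$ is superadditive, positively homogeneous and non-negative. For $\theta\in[\alpha,\eta]$, the identity
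$$\sin(\eta-\alpha)\,e_\theta=\sin(\eta-\theta)\,e_\alpha+\sin(\theta-\alpha)\,e_\eta$$
therefore gives $u(\theta)\ge u(\eta)\sin(\theta-\alpha)$. In the same way, $u(\theta)\ge u(\eta)\sin(\beta-\theta)$ on $[\eta,\beta]$. Thus $u>0$ on $(\alpha,\beta)$. Moreover $(p-1)u^{p-2}$ is integrable there: it is bounded unless $1<p<2$, and in that case $p-2>-1$. Proposition \ref{prop:key} concludes the proof.
\end{proof}

\begin{remark}
The equivalence theorem \cite[Theorem 3]{FFZ} was not needed, but it also has a short proof. It concerns non-constant continuous functions $F,J$ on a compact metric space; let $a:=\min F$ and $b:=\max F$. It assumes that no point with $F<b$ is a local minimizer of $J$. It also assumes that, for every point $X$, the map $F$ has a continuous right inverse $\Psi_X$, defined near $F(X)$ in $[a,b]$, with $\Psi_X(F(X))=X$.

For $x\in[a,b]$, let $f(x)$ be the minimum of $J$ on the compact set $\{F\le x\}$, and let $S_x$ be the set of minimizers. A point of $S_x$ with $F<x$ would be a local minimizer of $J$, so $F=x$ on $S_x$. Hence $F$ has range $[a,b]$, $f$ is strictly decreasing, and $S_x$ is also the set of minimizers of $J$ on $\{F=x\}$. A point with $J\le f(x)$ either lies in $S_x$ or has $F>x$. So $S_x$ is the set of minimizers of $F$ both on $\{J\le f(x)\}$ and on $\{J=f(x)\}$. Finally, $f$ is lower semicontinuous by compactness. It is upper semicontinuous because, for $X\in S_x$, we have $f\le J\circ\Psi_X$ with equality at $x$. These are all the conclusions of that theorem.
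\end{remark}

\section{Some remarks on the case $1<p<2$}\label{s:remarks}

This section proves Proposition \ref{prop:example}. Its only purpose is to show that Theorem \ref{th:main}(ii) fails for the remaining exponents. We choose an infinite polygon first, and then fit a container around it. Fix $p\in(1,2)$ and set $\gamma:=p/(2-p)>1$, so that
$$(\gamma+1)p=2\gamma,\qquad(\gamma+1)(p-1)=\gamma-1 .$$

\subsection{Construction of the sets}
For $q\in(\frac12,1)$ and $i\in\Z$, let
$$g_i:=\pi\,\frac{1-q}{1+q}\,q^{|i|},\qquad l_i:=g_i^\gamma,\qquad\theta_i:=\sum_{j<i}g_j,\qquad I_i:=[\theta_i,\theta_{i+1}].$$
The intervals $I_i$ tile $(0,\pi)$. Let $\om$ be the convex body with support function $h(\theta):=\frac12\sum_il_i|\sin(\theta-\theta_i)|$. The measure $\mu:=h''+h$ consists of the masses $l_i$ at the points $\theta_i+\pi\Z$.

Let $\Phi$ be the continuous $\pi$-periodic function that is a polynomial of degree at most five on each $I_i$ and satisfies
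$$\Phi(\theta_i)=0,\qquad\Phi'(\theta_i^\pm)=\pm l_i/2,\qquad\Phi''(\theta_i^\pm)=-2l_i/g_i .$$
It plays the role of the multiplier of the convexity constraint in \cite{LN}. As $q\to1$, the polynomials $t\in[0,1]\mapsto\Phi(\theta_i+g_it)/(l_ig_i)$ converge coefficientwise, uniformly in $i$, to
$$P(t)=\tfrac12t(1-t)(1-t+t^2),\qquad\text{for which}\quad-P''(t)=6t^2-6t+2\ge\tfrac12 .$$
Also $g_0\to0$ and $\diam\om\le\sum_il_i\to0$. We can therefore fix $q$ so that $g_0\le1$, $\diam\om<1$, $\Phi\ge0$, and the function $\rho:=-\Phi''-\Phi$ is convex and comparable to $g_i^{\gamma-1}$ on each $I_i$. This function extends continuously to $\R$, with $\rho=0$ on $\pi\Z$, and
\begin{equation}\label{eq:Phi}
\Phi''+\Phi=\mu-\rho\,d\theta\quad\text{in the sense of distributions.}
\end{equation}
From now on, all constants, including implicit ones, depend only on $p$ and $q$.

For $\eps\in(0,1)$, set $u:=\eps\rho^{1/(p-1)}$. On $I_i$, this function is convex and satisfies
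$$0<u\le C\eps l_ig_i,\qquad|u'|\le C\eps l_i .$$
For small $\eps$, the function $h+u$ satisfies the condition in \ref{S1}. Indeed, $u''+u\ge0$ inside each $I_i$, the jump of $u'$ at $\theta_i$ is at least $-l_i$, and $u'$ tends to $0$ at $\pi\Z$. Let $\Om\supset\om$ be the body with support function $h+u$, and let $c:=|\om|$. We take $\eps$ so small that, in addition, $\diam\Om\le1$ and $u\le l_ig_i$ on $I_{i-1}\cup I_i$ for all $i$.

Since $u$ vanishes exactly on $\pi\Z$, the set $\om\cap\partial\Om$ consists of the faces of $\om$ of angles $0$ and $\pi$. These are two points, and each of the two arcs between them has infinitely many sides. It remains to show that $\om$ solves $(\p_p)$ when $\eps$ is small.

\subsection{Proof of optimality}
Let $K\in\K_c$, $y:=h-h_K$ and $\sigma:=\mu_K$. Then
$$y\ge-u,\qquad|y|\le1,\qquad y''+y=\mu-\sigma .$$
The equality of the areas gives $\int y\,d\mu=\frac12Q(y,y)\ge-\frac12\int y'^2\,d\theta$. Computing $Q(\Phi,y)$ in two ways, with \eqref{eq:Phi} and $\int\Phi\,d\mu=0$, we obtain
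$$\int\rho y\,d\theta=\int y\,d\mu+\int\Phi\,d\sigma\ge-D,\qquad D:=\frac12\int y'^2\,d\theta-\int\Phi\,d\sigma .$$
Since $u^{p-1}=\eps^{p-1}\rho$, Taylor's formula yields
$$\J_p(K)^p-\J_p(\om)^p\ge-p\,\eps^{p-1}D+\frac{p(p-1)}2R,\qquad R:=\int y^2(u+|y|)^{p-2}\,d\theta .$$
It thus suffices to prove that $D\le CR$.

\medskip
\textbf{\textit{Localization.}} Cut the circle at the midpoints of all the intervals $I_i$ and $I_i+\pi$. We consider the piece containing $\theta_i$; the one containing $\theta_i+\pi$ is treated identically. In the variable $t=(\theta-\theta_i)/g_i$, the interval $I_{i-1}\cup I_i$ becomes $W=[-b,1]$ with $b\in\{q,1/q\}$, and the piece becomes $V=[-b/2,1/2]$. Set $Y:=y/(l_ig_i)$ and $\Psi:=\Phi/(l_ig_i)$, and let $m$ be the image of the measure $\sigma/l_i$. In the interior of $W$,
$$Y''+g_i^2Y=\delta_0-m,\qquad\Psi(t)\ge\max\big(0,\tfrac12|t|-C_0t^2\big),$$
for some constant $C_0\ge1$. The piece contributes $l_i^2g_i\Delta$ to $D$, where
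$$\Delta:=\frac12\int_VY'^2\,dt-\int_V\Psi\,dm .$$
Let $N$ be the mean of $|Y|$ on $W$, and let $\varphi(x):=x^2(1+x)^{p-2}$. We claim that
\begin{equation}\label{eq:claim}
\Delta\le C\varphi(N).
\end{equation}
The function $\varphi$ is convex on $[0,\infty)$, because $(1+x)^{4-p}\varphi''=2+4(p-1)x+p(p-1)x^2$. Since $(l_ig_i)^p=l_i^2$, Jensen's inequality shows that $I_{i-1}\cup I_i$ contributes at least $l_i^2g_i\varphi(N)$ to $R$. Summing over the pieces, we see that \eqref{eq:claim} implies $D\le CR$.

\medskip
\textbf{\textit{Proof of \eqref{eq:claim} for small $N$.}} Let $a:=1/(32C_0)$ and $Z(t):=Y(t)+g_i^2\int_0^t(t-s)Y(s)\,ds$. Then $Z''=\delta_0-m$, and $Z-Y$ and $Z'-Y'$ are $O(N)$. The function $Z$ is concave on each side of $0$, and its norm in $L^1(W)$ is $O(N)$. Hence $Z$ and its one-sided derivatives are $O(N)$ on $V\setminus(-a,a)$. Integrating $Z''$ and $tZ''$ over $[-a,a]$ gives
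$$m_0:=m([-a,a])=1+O(N),\qquad\int_{[-a,a]}t\,dm=O(N).$$
Assume $N$ so small that $\frac12\le m_0\le2$. Let $X,X'$ be independent random variables with law $m|_{[-a,a]}/m_0$ and distribution function $G$. Put $\tau:=\E X=O(N)$ and $\kappa:=\E|X-\tau|$. If $H$ denotes the indicator function of $(0,\infty)$, then $Y'=H-G+O(N)$ almost everywhere on $[-a,a]$. We use the classical relations
\begin{gather*}
(H-G)^2=|H-G|-G(1-G),\qquad\int_{-a}^a|H-G|\,dt=\E|X|,\\
2\int_{-a}^aG(1-G)\,dt=\E|X-X'|\ge\kappa .
\end{gather*}
Together with $\E X^2\le2a\kappa+\tau^2$, they give
\begin{align*}
\frac12\int_VY'^2\,dt&\le\Big(\frac12+CN\Big)\E|X|-\frac\kappa4+CN^2,\\
\int_V\Psi\,dm&\ge\Big(\frac12-CN\Big)\E|X|-2C_0(2a\kappa+\tau^2).
\end{align*}
As $\E|X|\le\kappa+|\tau|$, we obtain $\Delta\le(CN-\frac18)\kappa+CN^2$. This proves \eqref{eq:claim} for $N\le N_0$, where $N_0>0$ is a constant.

\medskip
\textbf{\textit{Proof of \eqref{eq:claim} for $N\ge N_0$.}} We adapt the usual proof of Glaeser's inequality. Let $B:=\max(1,\max_V|Y|)$ and $r:=g_iB^{1/(\gamma+1)}$. Then $g_i\le r\le1$, and $|y|\le r^{\gamma+1}$ on the piece. Let $\theta$ be a point of the piece at which $y$ is differentiable. On each $I_j$, the function $\dist(\cdot,\pi\Z)$ is comparable to $g_j$. It follows that $u(\theta\pm r)\le Cr^{\gamma+1}$ and, by summing a geometric series, that $\mu([\theta-r,\theta+r])\le Cr^\gamma$. Since $y''+y\le\mu$, variation of constants gives
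$$-u(\theta\pm r)\le y(\theta\pm r)\le|y(\theta)|\pm y'(\theta)\sin r+r\,\mu([\theta-r,\theta+r]).$$
Hence $|y'(\theta)|\le Cr^\gamma$, that is, $|Y'|\le CB^{p/2}$ almost everywhere on $V$. Consequently $B\le1+CN+CB^{p/2}$, and so $B\le C(1+N)$ because $p<2$. Finally,
$$\Delta\le CB^p\le C(1+N)^p\le C\varphi(N).$$
This proves \eqref{eq:claim}, and with it Proposition \ref{prop:example}. \qed

\section{Conclusions and perspectives}\label{s:conclusion}

The polygonal structure of the solutions of $(\p_p)$ follows from the single competitor \eqref{eq:competitor}. We leave two questions unanswered.
\begin{itemize}
\item \textbf{Smooth containers.} The container of Section \ref{s:remarks} is not smooth with positive curvature. Does Theorem \ref{th:main}(ii) hold for $1<p<2$ when $\Om$ has these properties?
\item \textbf{Higher dimensions.} Identity \eqref{eq:interpolation} holds in $\R^n$, but the construction of $v$ rests on the planar criterion \ref{S1}. What replaces Theorem \ref{th:main} when $n\ge3$?
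\end{itemize}

\end{document}
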